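# Recovery of Two-Term Complex Linear Combinations via ℓ₁ Minimization Is Hard to Certify

Claude

*Autonomous unpublished manuscript*

***Abstract*— For a real dictionary and a fixed integer $m$, linear programming decides in polynomial time whether ℓ₁ minimization recovers every combination of $m$ atoms. This note proves that the same question for complex dictionaries is coNP-hard for each fixed $m\ge2$. Hardness persists when the coherence is at most $1/(2m-1)+\delta$, for any fixed $\delta>0$, although recovery is automatic below $1/(2m-1)$. The hard instances lie exponentially close to the recovery threshold, and we determine how the difficulty depends on this distance. A margin $\varepsilon$ can be resolved in time $\varepsilon^{-(m-1)/2}$ times a polynomial, and the exponent is optimal under the Strong Exponential Time Hypothesis. Unconditionally, the phases at which recovery fails on a single support can form exponentially many connected components.**

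***Index Terms*— Basis Pursuit, coherence, computational complexity, dual certificates, null space property, sparse representations.**

## I. Introduction

Let $\Phi$ be a $d\times N$ complex matrix whose columns $\varphi_\omega$ have unit norm and span $\mathbb C^d$. We call $\Phi$ a *dictionary* and its columns *atoms*. The *coherence* $\mu$ is the largest modulus of an inner product between two different atoms. *Basis Pursuit* [1] looks for a short representation of a signal $\boldsymbol s$ by solving

$$\min_{b\in\mathbb C^N}\|b\|_1\qquad\text{subject to}\qquad \Phi b=\boldsymbol s. \tag{P$_1$}$$

It *recovers* a vector $b$ when $b$ is the only solution for $\boldsymbol s=\Phi b$.

Fuchs showed that a dual vector which interpolates the signs of a real vector $b$ can certify its recovery [2]. Tropp extended this condition to complex dictionaries and coefficients [3]. He remarked on the difficulty of checking it and on the influence of the signs. He also recorded a simpler condition, from [4], that covers all signs at once. That condition holds for every set of $m$ atoms when $\mu<1/(2m-1)$; see also [5], [6]. It is only sufficient, so one may ask whether a tractable test can be exact.

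Tillmann and Pfetsch proved that the constant governing recovery is NP-hard to compute when $m$ is part of the input [7]. Convex relaxations of it appear in [8], [9]. The hardness in [7] comes from the choice among $\binom Nm$ supports, and it vanishes when $m$ is fixed. Indeed, $2^m\binom Nm$ linear programs settle the question for a real dictionary. By a theorem of Foucart and Gribonval, they settle it even when the coefficients are complex [10].

This note shows that complex dictionaries behave differently as soon as $m=2$. The relative phase of two specified coefficients can encode an entire truth assignment for a Boolean formula. For each fixed $m\ge2$, we obtain coNP-hardness just above the coherence bound, a conditionally optimal exponent for the running time, and failure sets with exponentially many components.

## II. Checking Fuchs' Condition

Throughout, $m<N$ is fixed, $\Lambda$ is a set of $m$ indices, and $\Phi_\Lambda$ is the corresponding submatrix. We write $\mathbb T$ for the unit circle. The signs $b_\omega/|b_\omega|$ of a vector with support $\Lambda$ form a point of $\mathbb T^\Lambda$.

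*Definition 1 (Certificate Value):* For $\sigma\in\mathbb C^\Lambda$, put

$$\rho(\Lambda,\sigma)=\min\Big\{\max_{\omega\notin\Lambda}|\langle h,\varphi_\omega\rangle| \;:\; \Phi_\Lambda^*h=\sigma\Big\},$$

with the value $\infty$ when no $h$ is feasible. Let $\rho_m$ be the supremum of $\rho(\Lambda,\sigma)$ over all $\Lambda$ and all $\sigma\in\mathbb T^\Lambda$.

The complex Fuchs condition [3, Thm. 5] reads $\rho(\Lambda,\sigma)<1$. We collect the standard facts about it.

*Proposition 2:* Let $b$ have support $\Lambda$ and signs $\sigma$.

1) If $\Phi_\Lambda$ has independent columns and $\rho(\Lambda,\sigma)<1$, then Basis Pursuit recovers $b$.
2) If $\rho(\Lambda,\sigma)>1$, then $b$ is not a minimizer of (P₁).
3) Basis Pursuit recovers every vector with at most $m$ nonzero entries if and only if $\rho_m<1$.

*Proof:* The range of $\Phi^*$ is the orthogonal complement of $\ker\Phi$. By the Hahn–Banach theorem, $\rho(\Lambda,\sigma)$ is therefore the least $r\ge0$ such that

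$$|\sigma^*z_\Lambda|\le r\,\|z_{\Lambda^c}\|_1\qquad\text{for all }z\in\ker\Phi. \tag{1}$$

Moreover, $\|b+z\|_1\ge\|b\|_1+\operatorname{Re}\sigma^*z_\Lambda+\|z_{\Lambda^c}\|_1$, with equality to first order as $z\to0$. This gives the first two claims. Maximizing (1) over $\sigma$ and $\Lambda$ identifies $\rho_m$ as the largest ratio $\|z_\Lambda\|_1/\|z_{\Lambda^c}\|_1$ on the kernel. The third claim is then the usual null space criterion [11, Thm. 4.5]. ■

The choice $h=(\Phi_\Lambda^\dagger)^*\sigma$, where the dagger denotes the pseudo-inverse, leads to bounds that are easy to evaluate.

*Proposition 3 (Tropp [3], [4]):* If $(m-1)\mu<1$, then

$$\rho_m\le\max_{\Lambda}\max_{\omega\notin\Lambda}\big\|\Phi_\Lambda^\dagger\varphi_\omega\big\|_1\le\frac{m\mu}{1-(m-1)\mu}. \tag{2}$$

To discuss better tests, we need a computational problem. Call a dictionary *rational* if the real and imaginary parts of its entries are rational.

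*Definition 4 (Certification Problem):* The input is a rational dictionary and a rational *margin* $\varepsilon\in(0,1)$, written in binary with total length $L$. It is promised that $\rho_m\le1-\varepsilon$ or $\rho_m\ge1+\varepsilon$. The answer is "yes" in the first case and "no" in the second.

The obvious method is to try a grid of phases.

*Proposition 5:* For fixed $m$, the certification problem can be solved in time $\varepsilon^{-(m-1)/2}L^{O(1)}$.

*Proof:* If some $m$ atoms are dependent, answer "no." Otherwise each $\rho(\Lambda,\cdot)$ is a seminorm. Let $q=\lceil5/\sqrt\varepsilon\,\rceil$, and let $\hat\rho$ be the largest value of $\rho(\Lambda,\sigma)$ over all $\Lambda$ and all vectors $\sigma$ of $q$th roots of unity. The convex hull of these roots contains the disc of radius $\cos(\pi/q)\ge1-\varepsilon/5$. Hence

$$(1-\varepsilon/5)\,\rho_m\le\hat\rho\le\rho_m,$$

and it suffices to find $\hat\rho$ within $\varepsilon/4$.

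A common rotation makes the first sign equal to one, which leaves $q^{m-1}\binom Nm$ convex programs. After $\sigma$ is rounded to $L^{O(1)}$ bits, each has rational data and a minimizer of norm at most $2^{L^{O(1)}}$. The ellipsoid method solves it to the required accuracy in polynomial time [12]. ■

## III. Encoding a Formula in the Phases

We first explain how to read bits from an angle. Fix $0<a\le1/100$ and an integer $n\ge1$, and put $a_l=2^{-l}a$. Given $\theta\in[-\pi/2,\pi/2]$, define

$$\theta_0=\theta,\qquad \theta_l=|\theta_{l-1}|-a_l\quad(1\le l\le n).$$

The *code* of $\theta$ is the string $x\in\{\pm1\}^n$ with $x_l=+1$ exactly when $\theta_{l-1}\ge0$.

Every string $x$ is the code of exactly one angle $\theta(x)$ for which $\theta_n=0$. To find it, start from $\theta_n=0$ and set $\theta_{l-1}=x_l(\theta_l+a_l)$. Backward induction gives $|\theta_l|\le a_l-a_n$, so this trajectory satisfies

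$$a_n\le x_l\,\theta_{l-1}\le a_{l-1}\qquad(1\le l\le n). \tag{3}$$

A sign vector $\sigma\in\mathbb T^m$ determines $m-1$ angles $\theta^{(k)}\in(-\pi/2,\pi/2]$ through

$$\sigma_{k+1}=\mathrm e^{2\mathrm i\theta^{(k)}}\sigma_k .$$

Their codes together form the *code* of $\sigma$, an array $x=(x_{k,l})$ of $(m-1)n$ bits. Conversely, given an array $x$ with rows $x_k$, let $\sigma(x)$ be the sign vector with $\sigma_1=1$ and $\theta^{(k)}=\theta(x_k)$.

We consider formulas $F$ in conjunctive normal form whose literals are statements "$x_{k,l}=s$" with $s=\pm1$. We assume that $F$ has $M\ge1$ clauses, none empty, and write $|F|$ for the total number of occurrences of literals.

*Theorem 6:* Fix $m\ge2$ and $\delta>0$. There is a rational $a\in(0,1/100]$ with the following property. From any such formula $F$ one can compute, in time polynomial in $n+|F|$, a rational dictionary with $O(n+|F|)$ atoms and coherence at most $1/(2m-1)+\delta$. Any $m$ of its atoms are independent. With $\Lambda_0=\{1,\dots,m\}$ and

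$$\varepsilon=\frac{a^2\,4^{-n}}{96\,mM},$$

the dictionary satisfies

1) $\rho(\Lambda_0,\sigma(x))\ge1+\varepsilon$ whenever $x$ satisfies $F$;
2) $\rho(\Lambda_0,\sigma)\le1-\varepsilon$ whenever the code of $\sigma\in\mathbb T^m$ falsifies $F$;
3) $\rho(\Lambda,\sigma)\le1-\varepsilon$ for every $\Lambda\ne\Lambda_0$ and every $\sigma\in\mathbb T^\Lambda$.

Implied constants may depend on $m$ and $\delta$. For the rest of the section, choose a rational $a>0$ so that

$$\tau\stackrel{\text{def}}{=}10ma\le\min\{\delta/4,\;1/(4m^2)\},$$

and abbreviate $\Delta=\sin(a_n/2)$.

The proof uses two lemmas. The first adapts the repeated rotations and reflections by which Ben-Tal and Nemirovski describe a polygon with exponentially many sides [13]. The broader idea that a single nonconvex direction can carry an NP-hard problem is due to Pardalos and Vavasis [14]. Here the only constraints available are bounds on the moduli of complex-linear forms. These forms must also come from incoherent atoms, and the margin must remain of order $4^{-n}/M$.

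Given complex variables $u,v,t_1,\dots,t_n$, define linear forms by $p_0=u$, $q_0=v$, and

$$p_l=p_{l-1}\cos a_l+t_l\sin a_l,\qquad q_l=t_l\cos a_l-p_{l-1}\sin a_l .$$

For $1\le l\le n$ and $s=\pm1$, put

$$g_{l,s}=p_n+2a\,(s\,q_{l-1}-t_l).$$

*Lemma 7:* These forms have the following properties.

a) Let $\theta\in[-\pi/2,\pi/2]$ have code $x$, and let $(u,v)=(\cos\theta,\sin\theta)$. There are real numbers $t_l$ such that $|p_n|\le1$ and, for every $l$,
$$|g_{l,x_l}|\le1\qquad\text{and}\qquad|g_{l,-x_l}|\le1-2a\Delta.$$

b) Let $\theta=\theta(x)$. There are nonnegative weights $\lambda_0,\dots,\lambda_n$ with sum one such that $\lambda_l\ge(\sin a_n)/(2a)$ for $l\ge1$ and, identically in the variables,
$$u\cos\theta+v\sin\theta=\lambda_0\,p_n+\sum_{l=1}^n\lambda_l\,g_{l,x_l}.$$

c) If every $t_l=0$, $|u|\le1$, and $|v|\le4m$, then $p_n$ and all the $g_{l,s}$ lie within $9ma$ of $u$.

*Proof:* For a), choose $t_l=\max\{|q_{l-1}|,\Delta\}$ successively. We claim that

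$$0\le p_n\le1,\qquad t_l\le2,\qquad x_l\,q_{l-1}\ge0\quad(1\le l\le n). \tag{4}$$

So long as $|q_{l-1}|\ge\Delta$, each step reflects the current point into the upper half-plane and rotates it through $-a_l$. Thus $(p_l,q_l)=(\cos\theta_l,\sin\theta_l)$. If this continues to the end, (4) holds.

Otherwise, let $j$ be the first index with $|q_{j-1}|<\Delta$. Then $|\theta_{j-1}|<a_n/2$, and

$$(p_{j-1},t_j)=(\cos\theta_{j-1},\Delta)=r(\cos\beta,\sin\beta)$$

with $1\le r^2\le1+\Delta^2$ and $0<\beta\le a_n/2$. For $j\le l\le n$, induction gives

$$(p_l,q_l)=r\big(\cos(a_l-\beta),\,\pm\sin(a_l-\beta)\big),\qquad \theta_l=\pm\big(a_l-|\theta_{j-1}|\big),$$

where both signs are negative for $l=j$ and positive for $l>j$. The induction proceeds because this formula implies $|q_l|\ge\Delta$. In particular, $p_n^2=r^2-q_n^2\le1$, and (4) holds again.

Now $0\le t_l-s\,q_{l-1}\le4$, and this difference is at least $\Delta$ when $s=-x_l$. So $-8a\le g_{l,s}\le1$, with upper bound $1-2a\Delta$ when $s=-x_l$. This proves a).

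For b), put $f_l=p_l\cos\theta_l+q_l\sin\theta_l$. Then $f_0=u\cos\theta+v\sin\theta$ and $f_n=p_n$. Since $\theta_l+a_l=|\theta_{l-1}|$, the addition formulas give

$$f_l=p_{l-1}\cos\theta_{l-1}+t_l\,|\sin\theta_{l-1}|.$$

With $\lambda_l=|\sin\theta_{l-1}|/(2a)$, it follows that

$$f_{l-1}-f_l=|\sin\theta_{l-1}|\,(x_l\,q_{l-1}-t_l)=\lambda_l\,(g_{l,x_l}-p_n).$$

By (3), we have $\lambda_l\ge(\sin a_n)/(2a)$ and $\lambda_1+\dots+\lambda_n\le1$. Sum the last display over $l$.

For c), we have $p_l=u\prod_{j\le l}\cos a_j$. Hence $|p_n-u|\le a^2$, and $|q_l|\le4m$ for all $l\ge0$. Every deviation is at most $a^2+8ma\le9ma$. ■

Next we join $m-1$ copies of this system. Let $\xi$ be the vector of complex variables

$$u_0,\dots,u_m;\qquad v_k,\ t_{k,l}\quad(1\le k<m,\ 1\le l\le n);\qquad w_1,\dots,w_M.$$

Set $v_0=v_m=0$. Write $p_n^{(k)}$ and $g^{(k)}_{l,s}$ for the forms built from $u_k,v_k,t_{k,1},\dots,t_{k,n}$. Define a matrix $A$ with $m$ rows by

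$$(A\xi)_k=\tfrac12\big(u_{k-1}+\mathrm iv_{k-1}+u_k-\mathrm iv_k\big)+\kappa\sum_{j=1}^Mw_j,\qquad \kappa=\frac{\sin a_n}{4amM}.$$

Let the entries of $B\xi$ be

- $u_0$ and $u_m$;
- all the forms $p_n^{(k)}$ and $g^{(k)}_{l,s}$;
- the forms $g^{(k)}_{l,s}+\zeta w_j$, for each literal "$x_{k,l}=s$" of each clause $j$ and each cube root of unity $\zeta$.

The matrix $B$ has $J=O(n+|F|)$ rows.

Let $\operatorname{av}\sigma$ denote the mean of the entries of $\sigma\in\mathbb C^m$. Define a linear map $\sigma\mapsto E\sigma=\xi$ by

$$u_k=\operatorname{av}\sigma,\qquad v_k=2\mathrm i\sum_{j\le k}(\sigma_j-\operatorname{av}\sigma),\qquad t_{k,l}=w_j=0.$$

Substitution shows that $AE=I$, and Lemma 7c) yields

$$\|BE\sigma-(\operatorname{av}\sigma)\mathbf 1\|_\infty\le9ma\,\|\sigma\|_\infty. \tag{5}$$

Since $A$ is onto, the formula

$$\nu(\sigma)=\min\{\|B\xi\|_\infty:A\xi=\sigma\}$$

defines a seminorm on $\mathbb C^m$. Finally, put $\eta=2a\Delta\kappa$. Then $12\varepsilon\le\eta\le a^2$.

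*Lemma 8:* If $x$ satisfies $F$, then $\nu(\sigma(x))\ge1$. If the code of $\sigma\in\mathbb T^m$ falsifies $F$, then $\nu(\sigma)\le1-\eta/3$.

*Proof:* In both parts, put $\chi_k=\mathrm e^{\mathrm i\theta^{(k)}}\sigma_k$, so that

$$\sigma_k=\chi_k\,\mathrm e^{-\mathrm i\theta^{(k)}},\qquad\sigma_{k+1}=\chi_k\,\mathrm e^{\mathrm i\theta^{(k)}}.$$

Suppose that $x$ satisfies $F$ and that $A\xi=\sigma=\sigma(x)$. Write $r=\|B\xi\|_\infty$ and $W=\max_j|w_j|$. Expanding $m=\sigma^*A\xi$ gives

$$m=\tfrac12(\bar\sigma_1u_0+\bar\sigma_mu_m)+\sum_{k=1}^{m-1}\bar\chi_k\big(u_k\cos\theta^{(k)}+v_k\sin\theta^{(k)}\big)+\kappa\sum_{k=1}^m\bar\sigma_k\sum_{j=1}^Mw_j .$$

The first term has real part at most $r$. By Lemma 7b), so does each of the $m-1$ terms of the middle sum.

One of these bounds can be improved. Choose a clause $j$ with $|w_j|=W$, and choose a true literal "$x_{k,l}=s$" in it. Some cube root of unity satisfies $\operatorname{Re}(\bar\chi_k\zeta w_j)\ge W/2$. Since $|g^{(k)}_{l,s}+\zeta w_j|\le r$, we obtain

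$$\operatorname{Re}\big(\bar\chi_k\,g^{(k)}_{l,s}\big)\le r-W/2.$$

The literal is true, so this form has weight at least $(\sin a_n)/(2a)$ in Lemma 7b). Therefore

$$m\le mr-\frac{\sin a_n}{4a}\,W+\kappa mMW=mr,$$

and $r\ge1$.

Now suppose that the code of $\sigma$ falsifies clause $j$. Set $u_0=\sigma_1$ and $u_m=\sigma_m$. For the $k$th copy, take $\chi_k$ times the real solution that Lemma 7a) provides for $\theta^{(k)}$. Set $w_j=2a\Delta\operatorname{av}\sigma$, and let the other clause variables vanish. Each form $g^{(k)}_{l,s}$ attached to clause $j$ has modulus at most $1-2a\Delta$. Hence

$$\|B\xi\|_\infty\le1\qquad\text{and}\qquad A\xi=\sigma+\eta(\operatorname{av}\sigma)\mathbf 1.$$

The vector $\sigma^\circ=\sigma-(\operatorname{av}\sigma)\mathbf 1$ has mean zero, so (5) gives $\nu(\sigma^\circ)\le18ma\le1/3$. Since $(1+\eta)\sigma=A\xi+\eta\sigma^\circ$, we conclude that

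$$\nu(\sigma)\le\frac{1+\eta/3}{1+\eta}\le1-\frac\eta3.\qquad\blacksquare$$

*Proof of Theorem 6:* We realize a multiple of $\nu$ as the certificate value of an incoherent dictionary, and then we round the atoms.

*Eliminating the equations.* Let $c_1^*,\dots,c_J^*$ be the rows of $(1+\eta/6)BE$. By (5) and $\eta\le a^2$,

$$\|c_j-\mathbf 1/m\|_1\le\tau. \tag{6}$$

The equations $A\xi=0$ determine $u_{m-1},\dots,u_0$ successively from the other variables. So $\ker A$ is the range of an explicit matrix $K$ with bounded entries whose rows include those of an identity matrix. Put $Y=BK/\|BK\|_F$. Its rows $y_j^*$ have norm at most one, and

$$(1+\eta/6)\,\nu(\sigma)=\min_f\max_j|c_j^*\sigma+y_j^*f|. \tag{7}$$

The variables can be read back from $B\xi$. In each copy,

$$t_l=\frac{2p_n-g_{l,+1}-g_{l,-1}}{4a},\qquad v=\frac{g_{1,+1}-g_{1,-1}}{4a}.$$

Then $u$ is determined by $p_n$, in which $u$ has coefficient at least $1/2$ and the coefficients of the $t_l$ have total modulus at most $a$. Each $w_j$ is a difference of two entries of $B\xi$. Thus $\|\xi\|_\infty=O(\|B\xi\|_\infty)$. As $B$ and $K$ have bounded entries, $Y$ has full column rank and least singular value at least $J^{-O(1)}$.

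*The atoms.* Put $\mu_0=1/(2m-1)$, and consider the $m\times m$ matrix

$$G=(1+\mu_0)I-\mu_0\mathbf 1\mathbf 1^*.$$

It has unit diagonal, its eigenvalues are $1+\mu_0$ and $m\mu_0$, and $G\mathbf 1/m=\mu_0\mathbf 1$. Let $U$ be its positive square root.

Set $R=1+\lceil1/\tau\rceil$. Let $\psi_1,\dots,\psi_R\in\mathbb R^{R-1}$ be the unit vertices of a regular simplex centered at zero. Their mutual inner products equal $-1/(R-1)$, and their only linear relation, up to a scalar, is $\sum_r\psi_r=0$. With $e_k$ denoting standard basis vectors, define

$$\varphi_k=(Ue_k,\;0,\;0)\qquad(1\le k\le m),$$

$$\varphi_{j,r}=\big(Uc_j,\;R^{-1/2}y_j,\;\gamma_j\,e_j\otimes\psi_r\big)\qquad(1\le j\le J,\ 1\le r\le R),$$

where $\gamma_j>0$ makes the norm equal to one. There are $m+JR=O(n+|F|)$ atoms.

From (6), we find

$$|(Gc_j)_k-\mu_0|\le\tau,\qquad|c_j^*Gc_{j'}-\mu_0|\le2\mu_0\tau+\tau^2\le\tau.$$

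Since $\mu_0\le1/3$ and $1/(R-1)\le\tau\le1/16$, the normalization is possible with $1/2\le\gamma_j^2\le1$. The same estimates bound the coherence by $\mu_0+3\tau$.

*The support $\Lambda_0$.* Split $h=(h_0,h_1,(h_{2,j})_j)$ in the same way as the atoms. The constraint $\Phi_{\Lambda_0}^*h=\sigma$ says that $Uh_0=\sigma$, and then

$$\langle h,\varphi_{j,r}\rangle=c_j^*\sigma+R^{-1/2}y_j^*h_1+\gamma_j\,\psi_r^*h_{2,j}. \tag{8}$$

The last term has mean zero over $r$, so the choice $h_{2,j}=0$ is optimal. By (7),

$$\rho(\Lambda_0,\sigma)=(1+\eta/6)\,\nu(\sigma).$$

Lemma 8 now gives claims 1) and 2) with margin $\eta/6\ge2\varepsilon$.

We can also recover any $h$ from $\Phi^*h$. First invert $U$ to get $h_0$. Next, average (8) over $r$ and apply $Y^\dagger$ to get $h_1$. What remains of (8) determines $h_{2,j}$. Hence

$$\|h\|_2\le H\,\|\Phi^*h\|_\infty\qquad\text{with }H=J^{O(1)}. \tag{9}$$

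In particular, the atoms span the space.

*The other supports.* Let $z\in\ker\Phi$, and put $Z=\sum_{j,r}|z_{j,r}|$. The third block of the equation $\Phi z=0$ forces $z_{j,r}$ to be independent of $r$, so $|z_{j,r}|\le Z/R\le\tau Z$. The first block and (6) give $|z_k|\le(1/m+\tau)Z$ for $k\in\Lambda_0$.

A support $\Lambda\ne\Lambda_0$ contains at most $m-1$ indices of $\Lambda_0$. Therefore

$$\|z_\Lambda\|_1\le(1-1/m+m\tau)Z,\qquad\|z_{\Lambda^c}\|_1\ge(1-m\tau)Z.$$

As $m\tau\le1/(4m)$, formula (1) yields $\rho(\Lambda,\sigma)\le1-1/(2m)\le1-2\varepsilon$.

*Rounding.* Choose a rational $\alpha>0$ within a constant factor of the bound

$$\alpha\le\min\big\{\tau/2,\ \varepsilon/(12\sqrt m\,H)\big\}.$$

Replace each atom by a rational unit vector within distance $\alpha$. To do so, evaluate the explicit formulas above to polynomially many bits and round in stereographic coordinates on the real unit sphere. This takes polynomial time.

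The new coherence is at most $\mu_0+4\tau\le\mu_0+\delta$. Both dictionaries satisfy (9) with $2H$ in place of $H$. In both, Gershgorin's theorem shows that the Gram matrix of any $m$ atoms has least eigenvalue at least $1-(m-1)(\mu_0+4\tau)\ge1/4$.

Suppose that $\sigma\in\mathbb T^\Lambda$ and that $h$ attains a value $\rho(\Lambda,\sigma)\le2$ in either dictionary. Then $\|h\|_2\le4H$, so passing to the other dictionary changes each inner product by at most $4H\alpha$. A correction of norm at most $8\sqrt m\,H\alpha$ restores the $m$ interpolation conditions. The certificate value in the other dictionary is thus larger by at most $12\sqrt m\,H\alpha\le\varepsilon$. Applying this comparison in both directions turns the three margins $2\varepsilon$ into margins $\varepsilon$. ■

## IV. Consequences for Basis Pursuit

The Strong Exponential Time Hypothesis asserts that, for every $\beta<1$, there is a $k$ such that $k$-SAT on $V$ variables cannot be decided in time $O(2^{\beta V})$ [15].

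*Corollary 9:* Fix $m\ge2$ and $\delta>0$, and consider rational complex dictionaries of coherence at most $1/(2m-1)+\delta$.

1) The certification problem is coNP-hard. So is the problem of deciding whether Basis Pursuit recovers every vector with at most $m$ nonzero entries.
2) Under the Strong Exponential Time Hypothesis, no algorithm solves the certification problem in time $\varepsilon^{-\gamma}L^{O(1)}$ with $\gamma<(m-1)/2$.

*Proof:* Given a formula on $V$ variables, apply Theorem 6 with $n=\lceil V/(m-1)\rceil$. If the formula is satisfiable, then $\rho_m\ge1+\varepsilon$. If not, every code falsifies it, and $\rho_m\le1-\varepsilon$. Together with Proposition 2, this proves the first claim.

For the second, we may assume $\gamma\ge0$. Since $1/\varepsilon=O(M4^n)$, the supposed algorithm would decide satisfiability in time

$$2^{2\gamma V/(m-1)}\,(V+|F|)^{O(1)}.$$

The coefficient $2\gamma/(m-1)$ is less than one and does not depend on the width of the clauses. This contradicts the hypothesis. ■

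Each of the three parameters in this corollary is sharp. For $m=1$, recovery holds exactly when no two atoms are parallel. Below coherence $1/(2m-1)$, Proposition 3 shows that the answer is always "yes." The exponent $(m-1)/2$ is attained by the grid search of Proposition 5. That proposition also shows that the problem is tractable for inverse-polynomial margins, so the hardness is necessarily a high-precision phenomenon.

The construction has a geometric consequence that needs no complexity assumption. Define the *failure set* of $\Lambda$ to consist of those $\sigma\in\mathbb T^\Lambda$ whose extension by zeros, $\sigma'$, is not recovered by Basis Pursuit.

*Corollary 10:* Fix $m\ge2$ and $\delta>0$. Among complex dictionaries with at most $N$ atoms, the largest number of connected components of a failure set is $2^{\Theta(N)}$ as $N\to\infty$. The lower bound is attained with coherence at most $1/(2m-1)+\delta$.

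*Proof:* Apply Theorem 6 with $n\ge2$ and the single clause "$x_{1,n}=+1$." By induction on $l\ge1$, the function $\theta\mapsto\theta_l$ on $[-a,a]$ is a triangle wave between $-a_l$ and $a_l$. It has period $4a_l$ and a crest at each endpoint. Thus $\theta_{n-1}$ has $2^{n-2}$ troughs.

If $\theta^{(1)}$ is a trough, the code of $\sigma$ falsifies the clause, and recovery succeeds. The troughs cut the circle of values of $\sigma_2/\sigma_1$ into $2^{n-2}$ open arcs. Each arc contains a point where $\theta_{n-1}=a_n$, that is, where $\theta_n=0$ and the last bit is $+1$. Such a point comes from a vector $\sigma(x)$ with $x$ satisfying the clause, and recovery fails there. The failure set therefore has at least $2^{n-2}$ components, while the dictionary has $O(n)$ atoms.

Conversely, every failure set is the projection onto $\sigma$ of the real algebraic set

$$|\sigma_k|^2=1,\quad \Phi z=0,\quad t\,\|z\|_2^2=1,\quad r_\omega^4=|\sigma'_\omega+z_\omega|^2,\quad r_0^2+\sum_{\omega=1}^N r_\omega^2=m,$$

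where $t,r_0,\dots,r_N$ are real. Milnor proved that equations of degree at most $k$ in $D$ real variables define a set with at most $k(2k-1)^{D-1}$ components [16]. Here $k=4$ and $D=O(N)$, and projection cannot increase the number of components. ■

*Remark 11:* These results limit how far the explicit tests in [3] can be improved. Corollary 4 of that paper guarantees recovery when $\|\Phi_\Lambda^\dagger\varphi_\omega\|_1<1$ for all $\omega\notin\Lambda$. By (2) and Corollary 9, deciding recovery is coNP-hard as soon as these norms are allowed to reach any fixed number greater than one.

Corollary 7 of [3] takes the signs into account. For $m=2$, each remaining atom violates that test on at most one arc of relative phases, so the test fails on at most $N-2$ arcs. Basis Pursuit itself can fail on exponentially many separate arcs.

## References

[1] S. S. Chen, D. L. Donoho, and M. A. Saunders, "Atomic decomposition by Basis Pursuit," *SIAM J. Sci. Comput.*, vol. 20, no. 1, pp. 33–61, 1998.

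[2] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inform. Theory*, vol. 50, no. 6, pp. 1341–1344, 2004.

[3] J. A. Tropp, "Recovery of short, complex linear combinations via ℓ₁ minimization," *IEEE Trans. Inform. Theory*, vol. 51, no. 4, pp. 1568–1570, 2005.

[4] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[5] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via ℓ₁ minimization," *Proc. Natl. Acad. Sci.*, vol. 100, pp. 2197–2202, 2003.

[6] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inform. Theory*, vol. 49, no. 12, pp. 3320–3325, 2003.

[7] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," *IEEE Trans. Inform. Theory*, vol. 60, no. 2, pp. 1248–1259, 2014.

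[8] A. d'Aspremont and L. El Ghaoui, "Testing the nullspace property using semidefinite programming," *Math. Program.*, vol. 127, pp. 123–144, 2011.

[9] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via ℓ₁ minimization," *Math. Program.*, vol. 127, pp. 57–88, 2011.

[10] S. Foucart and R. Gribonval, "Real versus complex null space properties for sparse vector recovery," *C. R. Acad. Sci. Paris, Ser. I*, vol. 348, pp. 863–865, 2010.

[11] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, no. 2, pp. 193–205, 2001.

[14] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *J. Global Optim.*, vol. 1, pp. 15–22, 1991.

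[15] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. System Sci.*, vol. 62, no. 2, pp. 367–375, 2001.

[16] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, pp. 275–280, 1964.
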